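# The Lower End of the Continuous LASSO Path and its Dependence on the Number of Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—The solution path of the Continuous LASSO (CLASS) starts at the highest peak of the beamformer spectrum. We ask where it ends. For a uniform linear array, there is a critical regularization level below which every direction belongs to some optimal solution. We locate this level for $m$ sensors and $T$ snapshots of white Gaussian noise. It is negligible compared to the noise level if $T\ll\ln m$, and comparable to it once $T$ exceeds a constant multiple of $\ln m$. The same transition takes place in the presence of sources of bounded strength. For $T\gg\ln m$, its ratio to the noise level is $1-(1+o(1))\sqrt{\ln m/(2T)}$. To this order, the path ends at the lowest valley of the beamformer spectrum.**

***Index Terms*—Continuous LASSO, atomic norm, DOA estimation, uniqueness, random Toeplitz matrices.**

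## I. Introduction

SPARSE regression over a continuum of parameters has become a standard approach to frequency and Direction of Arrival (DOA) estimation [1]–[6]. Its theory mostly concerns noiseless data, or a regularization parameter $\lambda$ large enough to suppress the noise. Homotopy methods, however, decrease $\lambda$ until a desired model order appears. They rely on the solution remaining unique and sparse on the way down. In this work, we determine how far down this is true.

### Framework

We adopt the multiple snapshot CLASS estimator of Panahi and Viberg [1]. Their Theorem 3 asserts that, for a Uniform Linear Array (ULA), the solution is always unique and has at most $m-1$ directions. The proof counts the roots of a polynomial and overlooks the case in which this polynomial vanishes identically.

That this case can occur is known. Steffens, Pesavento and Pfetsch [6] remark that the directions are determined only when a certain Toeplitz matrix is singular, and that some $\lambda$ ensures this. Condat [7] and Debarre, Denoyelle and Fageot [8] characterize uniqueness for the exact fitting of one real measure. These results are deterministic. To our knowledge, it has not been asked at which $\lambda$, and after how many snapshots, the failure occurs for noisy data. With the noise level normalized to one, the answer has the following features:

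a) For any fixed $\lambda\in(0,1)$, the solution for pure noise changes from unique to completely ambiguous at $T\asymp\ln m$. This is long before the sample covariance matrix reaches full rank.

b) For $T\gg\ln m$, the solution is unique and nonzero only in the window $|\lambda-1|<(1+o(1))\sqrt{\ln m/(2T)}$. To this order, the window is the range of the beamformer spectrum.

### Methodology

*Few snapshots:* We perturb one beamformer output so that a dual constraint becomes slack, and compute the entropy cost of doing so.

*Many snapshots:* We show that the optimal Toeplitz matrix is a Lipschitz function of the data on a set of high probability. This permits a comparison with a Gaussian Toeplitz matrix. The published bounds that we know for the simpler, linear operation of averaging the diagonals of the sample covariance require $T\gtrsim\ln^2m$ [9], [10], which is not sufficient here.

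*The exact constant:* The comparison leads to the balanced Toeplitz matrix, whose limiting spectrum was studied in the real case by Basak and Bose [11]. We find the asymptotics of its norm. The corresponding problem for identically distributed entries was solved by Sen and Virág [12].

### Paper Constitution

Section II states the model. Section III defines the end of the path and gives two random matrix estimates. Section IV contains the main results. The longer proofs are in the appendices.

## II. Problem Statement

### A. Data Model

For $m\ge2$ and an electrical angle $\phi\in\mathbb R/2\pi\mathbb Z$, let $a(\phi)=m^{-1/2}(e^{\mathrm ij\phi})_{j=0}^{m-1}$. The $m\times T$ data matrix is

$$X=X_0+N,\qquad X_0=\sum_{i=1}^n a(\phi_i^0)s_i^0,\tag{1}$$

where the rows $s_i^0$ are deterministic and $N$ has independent $\mathcal{CN}(0,1/T)$ entries. Thus $\|s_i^0\|^2$ is the SNR of a source after array gain. A parameter $\lambda$ below corresponds to $\lambda\sigma\sqrt{mT}$ in [1]. Throughout,

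$$\rho=\sqrt{\ln m/T}.$$

We use $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}U^HV$, the associated norm $\|\cdot\|$, and the spectral norm $\|\cdot\|_{\rm op}$. The symbol $\lesssim$ hides an absolute constant, and $c>0$ denotes a sufficiently small absolute constant.

### B. The CLASS Estimator

CLASS minimizes

$$\frac12\Big\|X-\sum_i a(\phi_i)s_i\Big\|^2+\lambda\sum_i\|s_i\|$$

over finite sets of distinct directions $\phi_i$ and nonzero rows $s_i$. A minimizer exists [1]. Let

$$K=\{Q:\|a(\phi)^HQ\|\le1\text{ for all }\phi\}.$$

By [1, Corollary 1], a candidate is optimal if and only if

$$Q=\frac1\lambda\Big(X-\sum_ia(\phi_i)s_i\Big)\in K,\qquad s_i=\|s_i\|\,a(\phi_i)^HQ.\tag{2}$$

These conditions make $Q$ the projection of $X/\lambda$ onto $K$. Hence all solutions share the matrix

$$Q_\lambda(X)=\arg\max_{Q\in K}\ 2\langle X,Q\rangle-\lambda\|Q\|^2,\tag{3}$$

which is $1/\lambda$-Lipschitz in $X$. Every solution also gives a factorization

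$$X=RQ_\lambda,\qquad R=\lambda I+\sum_i\|s_i\|\,a(\phi_i)a(\phi_i)^H.\tag{4}$$

## III. Saturation of the Continuous LASSO

### A. The Saturation Point

Let $\mathcal T$ be the real space of Hermitian Toeplitz matrices, and let $\Pi$ be the orthogonal projection onto it. This space is spanned by the matrices $a(\phi)a(\phi)^H$.

**Definition 1.** A matrix $Q$ is *flat* if $\|a(\phi)^HQ\|=1$ for all $\phi$, or equivalently if $\Pi(QQ^H)=I$. The *saturation point* of $X$ is

$$\lambda_*(X)=\sup\{\lambda_{\min}(R):X=RQ,\ R\in\mathcal T,\ R\succ0,\ Q\text{ flat}\},$$

with $\sup\emptyset=0$.

The next statement is an elementary combination of the argument in [1] with the remark in [6].

**Theorem 1. The end of the path.** If $Q_\lambda$ is not flat, and in particular if $\lambda>\lambda_*$, the solution is unique and has at most $m-1$ directions. If $0<\lambda<\lambda_*$, then $Q_\lambda$ is flat and every direction belongs to some solution.

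*Proof:* If $Q_\lambda$ is flat, (4) gives $\lambda\le\lambda_*$. Otherwise, $1-\|a(\phi)^HQ_\lambda\|^2$ is a nonzero, nonnegative trigonometric polynomial of degree at most $m-1$. It has at most $m-1$ zeros, and they contain the directions of all solutions. The corresponding steering vectors are independent, so (2) determines the solution.

Now let $X=RQ$ with $Q$ flat and $\gamma=\lambda_{\min}(R)-\lambda>0$. For any $\phi$, the Toeplitz matrix $R-\lambda I-\gamma a(\phi)a(\phi)^H$ is positive semidefinite. By Carathéodory's theorem, it is a finite nonnegative combination of matrices $aa^H$. Thus $R-\lambda I=\sum_i\gamma_ia(\phi_i)a(\phi_i)^H$, with $\gamma_i>0$ and $\phi$ among the $\phi_i$. The rows $s_i=\gamma_ia(\phi_i)^HQ$ satisfy (2). ∎

For example, a single snapshot equal to the first unit vector has $\lambda_*\ge m^{-1/2}$, by taking $R=m^{-1/2}I$. The construction in the proof also applies to exact fitting, where $\sum\|s_i\|=\langle X,Q\rangle$ certifies optimality. Hence the noiseless CLASS is ambiguous whenever $\lambda_*>0$.

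### B. Preliminary Observations

We use three standard facts. Here $N'$ is an independent copy of $N$, and $|\cdot|$ is any seminorm.

- *Concentration.* A real $L$-Lipschitz function of $N$ has variance at most $L^2/(2T)$. It exceeds its mean by $x$ with probability at most $e^{-Tx^2/L^2}$.
- *Maurey–Pisier inequality* [13, Theorem 2.2]. If $F$ is locally Lipschitz with a polynomially bounded derivative, then $\mathbb E|F(N)-\mathbb EF(N)|\le\frac\pi2\mathbb E|dF_N(N')|$.
- *Contraction.* If $A$ is a linear map between Euclidean spaces with standard Gaussian vectors $g$ and $g'$, then $\mathbb E|Ag|\le\|A\|_{\rm op}\mathbb E|g'|$.

Taking maxima over $D\in\mathcal T$ with $\|D\|=1$, define

$$\|Z\|_{\mathcal T}=\max_D\|DZ\|,\qquad\delta(Z)=\max_D\big|\|DZ\|-1\big|.$$

Both are 1-Lipschitz. The first lemma is a restricted isometry estimate of the type studied in [14], with a single logarithm.

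**Lemma 1.** For all $m\ge2$ and $T\ge1$, we have $\mathbb E\,\delta(N)\lesssim\rho$.

Let $G$ be the standard Gaussian vector of $\mathcal T$. Its entries on diagonal $k$ have variance $1/(m-|k|)$, so it is the Hermitian balanced Toeplitz matrix.

**Lemma 2.** As $m\to\infty$, we have $\mathbb E\|G\|_{\rm op}\sim\sqrt{2\ln m}$. If also $\rho\to0$, then

$$\|\Pi(NN^H)-I\|_{\rm op}\le(\sqrt2+o_P(1))\rho.$$

*Proof:* Both lemmas are proved in Appendix C. ∎

## IV. Saturation Analysis

### A. Few Snapshots

Let $J(\lambda)=\lambda^2-1-2\ln\lambda$. This is the large deviation rate for one beamformer output $\|a(\phi)^HN\|$ to fall below $\lambda\le1$.

**Theorem 2. Uniqueness.** Fix $\epsilon,\lambda_0\in(0,1)$. Let $m\to\infty$, and let $T\ge1$ and $\lambda\in[\lambda_0,1]$ vary subject to

$$TJ(\lambda)\le(1-\epsilon)\ln m.$$

With probability tending to one, for every $X_0$ with $\|X_0\|\le m^{\epsilon/5}/\sqrt T$, the solution at $\lambda$ is unique and $\lambda_*(X_0+N)\le\lambda$.

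*Proof:* The proof is given in Appendix A. ∎

In particular, $\lambda_*\to0$ in probability when $T=o(\ln m)$ and $\|X_0\|$ is bounded.

### B. Many Snapshots

**Theorem 3. Saturation.** If $\rho\le c$, then with probability at least $1-1/m$ there are a flat $Q$ and an $R\in\mathcal T$ such that

$$N=RQ,\qquad\|R-I\|_{\rm op}+\|N-Q\|_{\mathcal T}+\delta(N)\lesssim\rho.\tag{5}$$

In particular, $1-\lambda_*(N)\lesssim\rho$.

*Proof:* The proof is given in Appendix B. ∎

For pure noise and a fixed $\lambda\in(0,1)$, uniqueness is therefore lost between $(1-\epsilon)\ln m/J(\lambda)$ and $O(\ln m/(1-\lambda)^2)$ snapshots.

### C. The Effect of Sources

Sources of bounded strength do not change the order of this threshold. No condition on their separation or correlation is needed.

**Theorem 4.** In (1), let $S=\sum_i\|s_i^0\|$. Suppose that $n\le T/2$ and $(1+S)\rho\le c$. With probability at least $1-2/m$, every solution for every $\lambda\le c/(1+S)$ has at least $m$ directions. Hence $\lambda_*(X)\ge c/(1+S)$.

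*Proof:* Write (5) as $N=R_0Q_0$, where $\|R_0-I\|_{\rm op}\le1/4$ and $\|DQ_0\|\ge\|D\|/2$ on $\mathcal T$. Let $\lambda\le1/4$, so that $Q_0=Q_\lambda(N)$. Take a solution for $X$, with factorization $X=RQ$ as in (4). Flatness and (4) give

$$\langle Q_0,RQ_0\rangle=\operatorname{tr}R=\langle X,Q\rangle+\lambda(m-\|Q\|^2).$$

Since $\|Q_0\|^2=m$ and $Q_0$ is optimal in (3) for $N$,

$$\begin{aligned}\|R^{1/2}(Q-Q_0)\|^2&=2\langle X,Q-Q_0\rangle+\lambda(m-\|Q\|^2)\\&\le2\langle X_0,Q-Q_0\rangle\le4S.\end{aligned}\tag{6}$$

Put $\Delta=R-R_0$, so that $R(Q-Q_0)=X_0-\Delta Q_0$. Then

$$\tfrac12\|\Delta\|\le\|\Delta Q_0\|\le S+2\sqrt{S(2+\|\Delta\|)},$$

and hence $\|\Delta\|\lesssim1+S$.

Suppose the solution has fewer than $m$ directions. Then $Rv=\lambda v$ for a unit vector $v$, and $u=\Delta v$ has $\|u\|\ge1/2$. Fix a deterministic $T\times(T-n)$ matrix $V$ with orthonormal columns and $X_0V=0$. By (6),

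$$\|u^HQ_0V\|\le\|v^HR(Q-Q_0)\|\le2\sqrt{\lambda S}.\tag{7}$$

The matrix deviation inequality [15, Theorem 9.1.1] states that a real standard Gaussian matrix $A$ with $k$ rows satisfies

$$\mathbb E\sup_{x\in\mathcal U}\big|\|Ax\|-\sqrt k\|x\|\big|\lesssim\mathbb E\sup_{x\in\mathcal U}|\langle g,x\rangle|.$$

Apply it to $x\mapsto\sqrt{2T}\operatorname{Re}(x^HNV)$ and $\mathcal U=\{Dw:D\in\mathcal T,\|D\|=\|w\|=1\}$. The right side is $\mathbb E\|g\|_{\mathcal T}\lesssim\sqrt{\ln m}$, by Lemma 1 with one snapshot. By concentration, with probability at least $1-1/m$,

$$\|x^HNV\|\ge\tfrac12\|x\|-O(\rho)\quad\text{for all }x\in\mathcal U.$$

Take $x=u/\|\Delta\|$, and note that $\|u^H(N-Q_0)\|\le\|\Delta\|\,\|N-Q_0\|_{\mathcal T}$. We get

$$\|u^HQ_0V\|\ge\tfrac14-O((1+S)\rho)\ge\tfrac18.$$

Now (7) forces $\lambda S\ge1/256$, which is false for $\lambda\le c/(1+S)$. ∎

### D. Asymptotic Location of the Saturation Point

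By (2), the solution is zero exactly when $\lambda\ge\max_\phi\|a(\phi)^HX\|$. We can now describe both ends of the path.

**Theorem 5. From the highest peak to the lowest valley.** Let $m\to\infty$ and $T/\ln m\to\infty$. Then each of

$$1-\lambda_*(N),\qquad1-\min_\phi\|a(\phi)^HN\|,\qquad\max_\phi\|a(\phi)^HN\|-1$$

equals $(1+o_P(1))\sqrt{\ln m/(2T)}$.

*Proof:* Appendix B shows that the matrix $R$ in (5) satisfies

$$\|2(R-I)-(\Pi(NN^H)-I)\|_{\rm op}=o_P(\rho).\tag{8}$$

Lemma 2 then gives $\lambda_*\ge1-(1+o_P(1))\rho/\sqrt2$. Conversely, $\lambda=1-(1-\epsilon)\rho/\sqrt2$ has $TJ(\lambda)\sim(1-\epsilon)^2\ln m$. By Theorem 2, $\lambda_*\le\lambda$ with probability tending to one.

Since $\|a^HN\|^2=a^H\Pi(NN^H)a$, Lemma 2 also bounds the deviations of the beamformer spectrum from above. At the $m$ Fourier directions, the variables $T\|a^HN\|^2$ are independent Gamma$(T)$ variables. Their moderate deviations satisfy

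$$\Pr\big(\pm(\|a^HN\|^2-1)>x\rho\big)=m^{-x^2/2+o(1)}$$

for fixed $x>0$. Hence both bounds are attained. ∎

## V. Conclusion

The ambiguous case of CLASS becomes typical after logarithmically many snapshots. Beyond that point, the informative part of the path for pure noise shrinks to a window of width $\sqrt{2\ln m/T}$ around the noise level. This also limits the suggestion in [1] of thresholding the noiseless solution. By the proof of Theorem 1, such a solution can assign an amplitude close to the noise level to any prescribed direction.

Some questions remain. For fixed $\lambda$, we have found the order of the critical number of snapshots, but its constant only in the limit $\lambda\uparrow1$. For $T\ll\ln m$, we have not shown that $\lambda_*$ is exactly zero. We also do not claim that the dependence on $S$ in Theorem 4 is optimal.

## Appendix A. Uniqueness with Few Snapshots

The vectors $a_k=a(2\pi k/m)$ form an orthonormal basis, so $\|Q\|^2\le m$ on $K$. Put $Q=Q_\lambda(N)$, $Y=a_0^HN$ and $q=a_0^HQ$. By symmetry, all pairs $(a_k^HN,a_k^HQ)$ have the law of $(Y,q)$.

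*Step 1: $q$ is typically close to $Y$.* The function $P(\phi)=\|a(\phi)^HN\|^2$ satisfies $\mathbb E(P-1)^2=1/T$ and $\mathbb E(P')^2\le m^2/T$. On an arc of length $2\pi/m$, this gives $\mathbb E\sup|P-1|\le8/\sqrt T$. So, with $r=1+8/\sqrt T$, we have $\sup P\le r^2$ on the arc with probability at least $1/2$.

Closed symmetric convex sets are positively correlated under a centered Gaussian measure [16]. Using this as in vector balancing [17], we obtain $\Pr(N\in rK)\ge2^{-m}$. Concentration gives $\mathbb E\operatorname{dist}(N,rK)^2\lesssim m/T$. Hence the projection $Q'$ of $N$ onto $K$ satisfies $\mathbb E\|N-Q'\|^2\lesssim m/T$.

By (3), $Q$ minimizes $\|N-Q\|^2-(1-\lambda)\|Q\|^2$ over $K$. Therefore

$$\|N-Q\|^2\le\|N-Q'\|^2+m-\|Q'\|^2.$$

Since $\mathbb E\|N\|^2=m$, taking expectations and dividing by $m$ yields

$$\mathbb E\|q-Y\|^2\lesssim T^{-1/2}.\tag{9}$$

*Step 2: a change of measure.* Fix the components $a_k^HN$ with $k\ne0$. Then $q=\nabla g(Y)$, where $2g$ is the optimal value in (3), regarded as a function of $Y\in\mathbb R^{2T}$. This function is convex, and $\nabla g$ is $1/\lambda$-Lipschitz.

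For $\mu>\lambda$ and $t=\mu-\lambda$, define $Z$ and $p$ by

$$Y=Z+tp,\qquad p=\nabla g(Z).$$

The map $Y\mapsto Z$ is bi-Lipschitz, and $0\preceq\nabla_Yp\preceq I/\mu$ almost everywhere. Let $\nu$ be the law of $N$ after $Y$ is replaced by $Z$. Under $\nu$, the variable $q$ has the law of $p$. The relative entropy of $\nu$ with respect to the law of $N$ is

$$\mathcal H=\mathbb E\big[T(t^2\|p\|^2-2t\langle p,Y\rangle)-\ln\det(I-t\nabla_Yp)\big].$$

On $[0,1/\mu]$, convexity gives $-\ln(1-tx)\le\mu x\ln(\mu/\lambda)$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}\nabla_Yp=2T\,\mathbb E\langle p,Y\rangle\le2T/\mu$. Since $\mu\ln(\mu/\lambda)\ge t$,

$$\mathcal H\le T\psi(\mu),\qquad\psi(\mu)=t^2+2\ln(\mu/\lambda)-2t/\mu.$$

Here $\psi(1)=J(\lambda)\ge2(1-\lambda)^2$, and $\psi'(\mu)\le4(\mu-\lambda)$ for $\mu\ge1$. Thus

$$\mathcal H\le T\big(\sqrt{J(\lambda)}+\sqrt2(\mu-1)\big)^2\quad\text{for }\mu\ge1.\tag{10}$$

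*Step 3: the constraint is slack under $\nu$.* The matrix $\tilde Q=Q_\lambda(N-ta_0p)$ maximizes the objective of (3) for $N$ with the extra penalty $t\|a_0^HQ\|^2$, and $p=a_0^H\tilde Q$. So $p$ is odd in $N$. Comparing two data matrices gives

$$\lambda\|\Delta\tilde Q\|^2+t\|\Delta p\|^2\le\langle\Delta N,\Delta\tilde Q\rangle.$$

Hence $p$ is $(\lambda\mu)^{-1/2}$-Lipschitz in $N$.

Let $\kappa$ be a large constant. If $T<\kappa^2$, take $\mu=\kappa^2/\lambda$. Summing the variances of the $2T$ coordinates of $p$ gives $\mathbb E\|p\|^2\le\kappa^{-2}$.

If $T\ge\kappa^2$, take $\mu=1+\kappa/\sqrt T$ and put $h=1-\mathbb E\|p\|^2$. Monotonicity of $\nabla g$ gives $\langle q-p,p\rangle\ge0$, so $\mathbb E\|q-p\|^2\le h$. Let $\bar p$ be the average of $p$ over $Y$ alone. The variance bound in $Y$ gives $\mathbb E\|p-\bar p\|^2\le\mu^{-2}$, while (9) gives

$$\mathbb E\|\bar p\|^2\le\mathbb E\|p-Y\|^2\le2h+O(T^{-1/2}).$$

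Therefore $3h\ge1-\mu^{-2}-O(T^{-1/2})$. For large $\kappa$, this implies $\mathbb E\|p\|\le1-\kappa/(16\sqrt T)$. Also, $\operatorname{Var}\|p\|\le1/(2T\lambda_0)$.

In both cases, the event $\mathcal A=\{\|q\|\le1-1/(2\sqrt T)\}$ has

$$\nu(\mathcal A)\ge1-O(\lambda_0^{-1}\kappa^{-2}),$$

and (10) gives $\mathcal H\le(1-\epsilon+o(1))\ln m$. We now use the entropy inequality $\nu(\mathcal A)\ln(1/\Pr(\mathcal A))\le\mathcal H+\ln2$. For a sufficiently large fixed $\kappa$ and all large $m$, it yields $\Pr(\mathcal A)\ge m^{-1+\epsilon/2}$.

*Step 4: conclusion.* The function

$$\Phi(X)=\Big(\sum_k\big(1-\|a_k^HQ_\lambda(X)\|\big)^2\Big)^{1/2}$$

is $1/\lambda_0$-Lipschitz, and $\mathbb E\Phi(N)^2\ge m^{\epsilon/2}/(4T)$. By concentration, $\Phi(N)\ge m^{\epsilon/4}/(3\sqrt T)$ with probability tending to one. Then $\Phi(X_0+N)>0$ for every admissible $X_0$, so $Q_\lambda(X_0+N)$ is not flat. Theorem 1 completes the proof. ∎

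## Appendix B. Saturation with Many Snapshots

### A. Proof of Theorem 3

*Step 1: a constrained problem.* For $0\le\eta\le1/2$, minimize

$$\operatorname{tr}R+\operatorname{tr}(X^HR^{-1}X)\quad\text{over }R\in\mathcal T,\ \|R-I\|_{\rm op}\le\eta.$$

The objective is that of [6]. Put $E=R-I$ and $Q=R^{-1}X$. Optimality means

$$\langle I-QQ^H,R'-R\rangle\ge0\quad\text{for all feasible }R'.\tag{11}$$

In particular, $Q$ is flat if the constraint is inactive.

For two data matrices, denote differences by $\Delta$ and midpoints by a bar. Adding the two instances of (11) gives $\langle\Delta R\,\bar Q,\Delta Q\rangle\ge0$. Moreover,

$$\Delta X=\bar R\,\Delta Q+\Delta R\,\bar Q=\Delta R\,Q+R'\Delta Q.$$

Pairing the first expression with $\Delta Q$ and then using the second, we get

$$\|\Delta Q\|\le2\|\Delta X\|,\qquad\|\Delta E\,Q\|\le4\|\Delta X\|.\tag{12}$$

Thus $Q$ is a well-defined, odd, 2-Lipschitz function of $X$. On the set

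$$\mathcal G=\{X:\delta(X)\le\tfrac14,\ \|X-Q\|_{\mathcal T}\le\tfrac14\},$$

we have $\|DQ\|\ge\|D\|/2$ for all $D\in\mathcal T$. So $E$ is unique and 8-Lipschitz there.

Extend $E$ from $\mathcal G$ to all $X$ by Kirszbraun's theorem, and project its values onto $\{D\in\mathcal T:\|D\|_{\rm op}\le\eta\}$. Then average over the symmetries $X\mapsto\pm UX$, $E\mapsto UEU^H$, where $U=\operatorname{diag}(e^{\mathrm ij\phi})$. The result $\tilde E$ is even, equivariant and 8-Lipschitz, and it agrees with $E$ on $\mathcal G$. Its mean is a Toeplitz matrix commuting with every $U$, so $\mathbb E\tilde E(N)=\zeta I$ for a scalar $\zeta$.

*Step 2: $\mathcal G$ has high probability.* Let $b(\eta)=\mathbb E\|N-Q\|_{\mathcal T}$. We have $b(0)=0$. Compactness, uniqueness of $Q$ and dominated convergence show that $b$ is continuous.

Suppose $b(\eta)\le1/8$. Lemma 1 and concentration give $\Pr(N\notin\mathcal G)\le2e^{-cT}$. The function $F=\tilde EQ$ is odd, and it equals $N-Q$ on $\mathcal G$. Its derivative is $d\tilde E\,Q+\tilde E\,dQ$. The Maurey–Pisier and contraction inequalities give

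$$\mathbb E\|F\|_{\mathcal T}\lesssim T^{-1/2}\,\mathbb E\|GQ\|_{\mathcal T}+\eta\,\mathbb E\|N\|_{\mathcal T},$$

with $G$ independent of $N$. For fixed $G$, the function $GQ$ is odd and $2\|G\|_{\rm op}$-Lipschitz. The same inequalities and Lemmas 1 and 2 give

$$\mathbb E\|GQ\|_{\mathcal T}\lesssim\mathbb E\|G\|_{\rm op}\,\mathbb E\|N\|_{\mathcal T}\lesssim\sqrt{\ln m}.$$

So the median of $\|N-Q\|_{\mathcal T}$ is $O(\rho+\eta)$. Its standard deviation is $O(T^{-1/2})$, and hence

$$b(\eta)\le\tfrac18\quad\Longrightarrow\quad b(\eta)\lesssim\rho+\eta.\tag{13}$$

Choose $c$ and an absolute $\eta_0$ so that the last bound is below $1/16$ for $\rho\le c$ and $\eta\le\eta_0$. By continuity, the conclusion of (13) holds for every $\eta\le\eta_0$.

*Step 3: the constraint is inactive.* Applying the same two inequalities to $\tilde E$ gives $\mathbb E\|\tilde E-\zeta I\|_{\rm op}\lesssim\rho$. To bound $\zeta$, use (11) with $R'=I$. On $\mathcal G$,

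$$\begin{aligned}\langle E,XX^H-I\rangle&\ge\langle E,XX^H-QQ^H\rangle\\&=\operatorname{tr}\big(E^2(R+I)QQ^H\big)\ge\|E\|^2/4.\end{aligned}$$

It follows that

$$\|E\|\le4\|\Pi(XX^H)-I\|,\quad\text{while}\quad\mathbb E\|\Pi(NN^H)-I\|^2=\frac{2m-1}T.\tag{14}$$

Thus $|\operatorname{tr}\tilde E|/m\lesssim T^{-1/2}$ with probability at least $1/2$, and so $|\zeta|\lesssim\rho$.

By concentration, there is an absolute $c_1$, independent of $\eta\le\eta_0$, such that $\|E\|_{\rm op}\le c_1\rho$ with probability at least $1-1/(2m)$. Choose $\eta=2c_1\rho$, decreasing $c$ if necessary. On this event the constraint is inactive, so $Q$ is flat. The other bounds in (5) follow from (13), Lemma 1 and concentration. ∎

### B. Proof of the Linearization (8)

Let $\mathcal G'$ be the set of $X$ that have a flat factorization satisfying the bounds in (5). Flat factorizations satisfy (11) with equality. By (12), $Q$ and $E$ are therefore $O(1)$-Lipschitz on $\mathcal G'$. We claim that

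$$\Gamma(X)=\Pi(XX^H)-I-2E$$

is $O(\rho)$-Lipschitz there.

Put $U=X+Q$ and $F=X-Q=EQ$. For a unit $D\in\mathcal T$, flatness gives $\langle D,XX^H-I\rangle=\langle DU,F\rangle$. The difference of this quantity at two points is

$$\langle DU,\Delta E\,Q\rangle+\langle DU,E'\Delta Q\rangle+\langle\Delta U,DF'\rangle.$$

By (5), the last two terms are $O(\rho\|\Delta X\|)$. By (5) and polarization, the first is

$$2\langle DX,\Delta E\,X\rangle+O(\rho\|\Delta E\|)=2\langle D,\Delta E\rangle+O(\rho\|\Delta E\|).$$

This proves the claim.

Extend $\Gamma$ equivariantly to $\tilde\Gamma$, with the same Lipschitz constant. Its mean is $\zeta'I$, and $\mathbb E\|\tilde\Gamma-\zeta'I\|_{\rm op}\lesssim\rho^2$ as in Step 3. Taking traces and using (14) gives $|\zeta'|\lesssim\rho^2+T^{-1/2}$. Both terms are $o(\rho)$ when $\rho\to0$ and $m\to\infty$. ∎

## Appendix C. Gaussian Toeplitz Estimates

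Write $w_k=m-|k|$ for the length of the diagonal with lag $k$.

### A. Proof of Lemma 1

Let $\delta_2=\max_D|\|DN\|^2-1|$, over unit $D\in\mathcal T$. Jensen's inequality and a rotation of the pair $(N,N')$ give

$$\mathbb E\delta_2\le2\,\mathbb E\max_D|\langle DN,DN'\rangle|.$$

Let $\mathcal T_s\subset\mathcal T$ use only the lags with $2^s\le w_k<2^{s+1}$. For $s\le t$, let $\beta_{st}$ be the maximum of $\langle DN,D'N'\rangle$ over unit $D\in\mathcal T_{\le s}$ and $D'\in\mathcal T_t$. We bound it conditionally on $N$.

The nonzero rows of $U=DN$ lie in two intervals of length at most $2^{s+1}$. The lags of $D'$ lie in two intervals of length at most $2^t$, and its coefficients have squared sum at most $2^{-t}$. So $\beta_{st}$ is at most a sum of four terms $\beta$ of the form

$$\beta^2=\max_D\ 2^{-t}\sum_{k\in\Lambda}\Big|\sum_{j\in\mathcal I}N'_{j-k}U_j^H\Big|^2,$$

where $\mathcal I$ and $\Lambda$ are intervals, and rows outside the array are zero.

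The indices $j-k$ fit in an interval of length $2^{t+2}$. Fill the missing rows with independent Gaussian rows, and extend the sum over $k$ to a cyclic correlation of that length. By Jensen's inequality, this can only increase $\mathbb Ee^{\theta\beta^2}$ for $\theta>0$. By Parseval's identity, the new quadratic form is

$$2^{-t}\sum_\omega|z_\omega\hat U(\omega)^H|^2,\qquad\hat U(\omega)=\sum_{j\in\mathcal I}U_je^{-\mathrm ij\omega}.$$

Here $\omega$ runs over $2^{t+2}$ Fourier frequencies, and the $z_\omega$ are independent $\mathcal{CN}(0,I/T)$ rows.

In an orthonormal basis $(D_i)$ of $\mathcal T_{\le s}$, this form has matrix $\sum_\omega y_\omega y_\omega^H$, where the $y_\omega$ are independent Gaussian vectors satisfying

$$\Big\|\sum_\omega\mathbb Ey_\omega y_\omega^H\Big\|_{\rm op}\le\frac{8\|N\|_{\mathcal T}^2}T,\qquad\mathbb E\|y_\omega\|^2\le\frac{2^{s-t}\chi}T.$$

Here $\chi$ is the maximum of $2^{-s}\sum_i\|\widehat{D_iN}(\omega)\|^2$ over all $s,t,\mathcal I,\omega$. The matrix $\sum_iD_i^2$ is diagonal, with trace at most $2^{s+2}$. So each of these polynomially many quantities is $\|AN\|^2$ for a fixed $A$ with $\|A\|\le2$. Concentration gives $\mathbb E\chi\lesssim1+\rho^2$.

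Take $\theta=cT2^{t-s}/\chi$. Gaussian moment bounds and Cauchy–Schwarz give

$$\mathbb Ee^{\theta yy^H}\preceq I+\theta\,\mathbb E\big[e^{\theta\|y\|^2}yy^H\big]\preceq I+O(\theta)\,\mathbb Eyy^H.$$

For independent Hermitian matrices, $\mathbb E\operatorname{tr}\exp\sum A_\omega\le\operatorname{tr}\exp\sum\ln\mathbb Ee^{A_\omega}$ [18, Lemma 3.4]. Therefore

$$\mathbb E[e^{\theta\beta^2}\mid N]\le2m\exp O(\theta\|N\|_{\mathcal T}^2/T).$$

A union bound over the $O(\ln^2m)$ terms yields a variable $\Xi\ge0$, with $\mathbb E[\Xi\mid N]\lesssim\ln m$, such that

$$T\beta_{st}^2\lesssim\|N\|_{\mathcal T}^2+2^{s-t}\chi\,\Xi\quad\text{for all }s\le t.$$

Decompose a unit $D$ as $\sum_sD_s$ with $D_s\in\mathcal T_s$, and put $h_1=\lceil\log_2\log_2(2m)\rceil$. By Cauchy–Schwarz,

$$\begin{aligned}\Big|\sum_{s\le t}\langle D_sN,D_tN'\rangle\Big|&\le\sum_{0\le h<h_1}\max_t\beta_{t-h,t}+\Big(\sum_t\beta_{t-h_1,t}^2\Big)^{1/2}\\&\lesssim\rho\|N\|_{\mathcal T}+\sqrt{\chi\,\Xi/T}.\end{aligned}$$

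The terms with $s>t$ are treated by exchanging $N$ and $N'$. Since $\|N\|_{\mathcal T}\le1+\sqrt{\delta_2}$, we obtain $\mathbb E\delta_2\lesssim\rho(1+\rho+\sqrt{\mathbb E\delta_2})$. Hence

$$\mathbb E\delta_2\lesssim\rho+\rho^2.\tag{15}$$

The lemma follows from $\delta\le\min(\delta_2,\sqrt{\delta_2})$. ∎

### B. The Norm of the Balanced Toeplitz Matrix

Since $\|G\|_{\rm op}$ is 1-Lipschitz, it suffices to find its asymptotics in probability. At the Fourier directions, the variables $a_k^HGa_k$ are independent standard Gaussians, which gives the lower bound. For the upper bound, fix a small $\epsilon>0$ and a large integer $r$. All estimates below hold with probability tending to one.

*Step 1: symbols.* For an interval $\Lambda$ of lags, let $g_\Lambda(\phi)=\sum_{k\in\Lambda}G_ke^{\mathrm ik\phi}$, where $G_k$ is the entry at lag $k$. Put $V=\sum_\Lambda1/w_k$ and $w=\min_\Lambda w_k$. Then $\mathbb E|g_\Lambda|^2=V$. Deterministically, $\|g_\Lambda\|_\infty^2\le V\|G\|^2$ and $\|g_\Lambda\|_{L^2}^2\le\|G\|^2/w$.

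Divide the circle into $M$ equal arcs $\Omega$. Concentration and a union bound give, for all $\Lambda$, all $M\le m^2$ and all arcs,

$$\begin{aligned}(\operatorname{avg}_\Omega|g_\Lambda|^2)^{1/2}&\le\sqrt V+O\big(\sqrt{M\ln m/w}\big),\\(\operatorname{avg}_\Omega|g_\Lambda|^4)^{1/4}&\lesssim\sqrt V+(VM/w)^{1/4}\sqrt{\ln m}.\end{aligned}\tag{16}$$

If a sequence $f$ is supported on $b$ consecutive integers, then for any symbol $g$,

$$\|g\hat f\|_{L^2}^2\le(1+4\pi b/M)\,\|f\|^2\max_\Omega\operatorname{avg}_\Omega|g|^2.\tag{17}$$

This follows, as in Gallagher's proof of the large sieve [19], by summing the bound $\sup_\Omega|\hat f|^2\le\operatorname{avg}_\Omega|\hat f|^2+\int_\Omega|(|\hat f|^2)'|$.

*Step 2: blocks.* Let $d(j)=\min(j+1,m-j)$. Let $P_s$ project onto the shell $2^s\le d(j)<2^{s+1}$, and put $G_{st}=P_sGP_t$. Note that $w_{j-l}\ge\max(d(j),d(l))$.

For $t\le s$, splitting the array into halves divides $P_sGP_{\le t}$ into four rectangles. Each is a restriction of a convolution with $w\ge2^s$ and $V\le3$. Using (16) and (17) with $M=2^t$ gives

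$$\|P_sGP_{\le t}\|_{\rm op}\lesssim1+2^{(t-s)/2}\sqrt{\ln m}.\tag{18}$$

Now put $h_0=\lceil4\log_2\ln m\rceil$, $t=s-h_0$ and $L_s=P_sGP_{\le t}$, with $L_s=0$ if $t<0$. For sensors in opposite halves, $w_{j-l}=d(j)+d(l)-1$. So the two off-diagonal rectangles have $V\le\ln2+o(1)$. The two diagonal rectangles have $V\lesssim2^s/m$. Taking $M=\lceil2^t\ln m\rceil$ gives, uniformly in $s$,

$$\|L_s\|_{\rm op}\le\sqrt{\ln2}+o(1)+O\big(\sqrt{2^s/m}\big).\tag{19}$$

We also claim that

$$\|G_{s's}L_s\|_{\rm op}\lesssim1\quad\text{for all }s,s'.\tag{20}$$

Consider a rectangle of $L_s$ with rows $\mathcal I$ and columns $\mathcal I'$, and use $M=2^t$. The lags with $k+\mathcal I'\subset\mathcal I$ form an interval $\Lambda$ and act as an untruncated convolution. Composing this convolution with a rectangle of $G_{s's}$ gives a restriction of a convolution with symbol $g_\Lambda g_{\Lambda'}$. Its norm is $O(1)$ by (17), Cauchy–Schwarz and the second line of (16).

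The remaining lags form at most two intervals with $V\lesssim2^{-h_0}$. They contribute a norm of $O(2^{-h_0/2}\sqrt{\ln m})$, while $\|G_{s's}\|_{\rm op}\lesssim\sqrt{\ln m}$. This proves (20).

Define

$$L=\sum_sL_s,\qquad B=\sum_{s,t}(1-|s-t|/r)_+\,G_{st}.$$

By (19), $\|L\|_{\rm op}\lesssim\sqrt{\ln m}$. Summing (18) over the gaps $|s-t|<h_0$ gives $\|G\|_{\rm op}\lesssim\sqrt{\ln m}$ and

$$\|G-B-L-L^H\|_{\rm op}\lesssim h_0+\sqrt{\ln m}/r.\tag{21}$$

*Step 3: nearby shells.* We show that

$$B\preceq A:=\sum_s\alpha_sP_s,\qquad\alpha_s=\sqrt{2s\ln2}+\epsilon\sqrt{\ln m}.\tag{22}$$

The matrix $B$ is the average of $r$ block diagonal parts of $G$, whose blocks are runs of at most $r$ consecutive shells. So it suffices to prove $\langle v,Gv\rangle\le\alpha_s$ for unit vectors $v$ supported on the shells $s,\dots,s+r-1$.

Let $\ell=2^s$, and let $\tau$ be the shift by one sensor. For the $\ell$ frequencies $\omega=2\pi k/\ell$, put

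$$v_\omega=\frac1\ell\sum_{b=0}^{\ell-1}e^{\mathrm i\omega b}\tau^bv.$$

These shifts stay inside the array. Parseval's identity and the Toeplitz structure give

$$\sum_\omega\|v_\omega\|^2=1,\qquad\sum_\omega\langle v_\omega,Gv_\omega\rangle=\langle v,Gv\rangle.$$

Regarding the vectors as sequences on $\mathbb Z$, telescoping also gives

$$\sum_\omega\|e^{\mathrm i\omega b}\tau^bv_\omega-v_\omega\|^2\le4b/\ell\quad\text{for }0\le b\le\ell.$$

Replacing a sequence $u$ by its averages on blocks of length $b_0$ causes a squared error of at most $b_0^{-1}\sum_{b<b_0}\|\tau^bu-u\|^2$. Apply this to $u_j=e^{-\mathrm i\omega j}v_\omega(j)$, with $b_0=\lceil\epsilon^4\ell\rceil$. We get

$$\sum_\omega\operatorname{dist}(v_\omega,\mathcal V_\omega)^2\le4\epsilon^4,$$

where $\mathcal V_\omega$ is a space of modulated step functions on the array. It does not depend on $v$, and its dimension is $O(2^r\epsilon^{-4})$.

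The spectral norm of the compression of $G$ to $\mathcal V_\omega$ is 1-Lipschitz and has mean at most $\dim\mathcal V_\omega$. By a union bound over $\omega$ and $s$, all these norms are at most $\sqrt{2\ln\ell}+\frac\epsilon2\sqrt{\ln m}$. Projecting each $v_\omega$ onto $\mathcal V_\omega$ changes the total quadratic form by at most $4\epsilon^2\|G\|_{\rm op}$. For small $\epsilon$, this is at most $\frac\epsilon2\sqrt{\ln m}$, which proves (22).

*Step 4: all shells.* For a unit vector $v$, put $y=A^{-1}Lv$. Then $\|y\|\lesssim1/\epsilon$. There are $O(\ln m)$ shells, so (20) gives $\|By\|\lesssim r/\epsilon$. Expanding $\langle v-y,(A-B)(v-y)\rangle\ge0$, we obtain

$$\begin{aligned}\langle v,(B+L+L^H)v\rangle&\le\langle v,Av\rangle+\langle Lv,A^{-1}Lv\rangle+O(r/\epsilon^2)\\&\le\max_t\Big(\alpha_t+\sum_{s>t}\frac{\|L_s\|_{\rm op}^2}{\alpha_s}\Big)+O(r/\epsilon^2).\end{aligned}$$

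Now $\ln2/\alpha_s\le\sqrt{2s\ln2}-\sqrt{2(s-1)\ln2}$. By (19), the maximum is therefore at most $(\sqrt2+\epsilon+o(1))\sqrt{\ln m}$. Combine this with (21), apply the same argument to $-G$, and let $\epsilon\to0$ and $r\to\infty$. This proves the first part of Lemma 2. ∎

### C. The Averaged Sample Covariance

Let $N_t$ be a Brownian motion with $N_1=N$. Define the operator $\Sigma_t$ on $\mathcal T$ by $\langle D,\Sigma_tD\rangle=\|DN_t\|^2$. The martingale $\Pi(N_tN_t^H)-tI$ has covariance rate $2\Sigma_t/T$. On an enlarged probability space, there is thus a standard Brownian motion $W$ in $\mathcal T$ with

$$\Pi(NN^H)-I=\sqrt{2/T}\int_0^1\Sigma_t^{1/2}\,dW_t.$$

Replacing $\Sigma_t^{1/2}$ by $\sqrt t\,I$ gives a matrix with the law of $G/\sqrt T$. Its norm is $(\sqrt2+o_P(1))\rho$.

It remains to bound the error of this replacement. The process $\Sigma_t-tI$ is a martingale, and its norm at $t=1$ is $\delta_2$. By (15) and Doob's inequality, with probability $1-O(\sqrt\rho)$ the operator

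$$A_t=\rho^{-1/4}\big(\Sigma_t^{1/2}-\sqrt t\,I\big)$$

has norm at most one for all $t\le1$. Set it to zero whenever its norm exceeds one. For an independent copy $W'$, both vectors

$$\int_0^1A_t\,dW_t\pm\int_0^1(I-A_t^2)^{1/2}\,dW_t'$$

have the law of $G$. Averaging them gives $\mathbb E\|\int_0^1A_t\,dW_t\|_{\rm op}\le\mathbb E\|G\|_{\rm op}$. The error is therefore $O_P(\rho^{5/4})$, which completes the proof of Lemma 2. ∎

## References

[1] A. Panahi and M. Viberg, "Signal parameter estimation using continuous LASSO and its performance analysis," preprint; see also arXiv:1210.7726.

[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[3] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

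[5] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] C. Steffens, M. Pesavento, and M. E. Pfetsch, "A compact formulation for the $\ell_{2,1}$ mixed-norm minimization problem," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[7] L. Condat, "Atomic norm minimization for decomposition into complex exponentials and optimal transport in Fourier domain," *J. Approx. Theory*, vol. 258, 2020.

[8] T. Debarre, Q. Denoyelle, and J. Fageot, "On the uniqueness of solutions for the basis pursuit in the continuum," *Inverse Problems*, vol. 38, 2022.

[9] M. Kabanava and H. Rauhut, "Masked Toeplitz covariance estimation," arXiv:1709.09377.

[10] Y. C. Eldar, J. Li, C. Musco, and C. Musco, "Sample efficient Toeplitz covariance estimation," in *Proc. SODA*, 2020.

[11] A. Basak and A. Bose, "Balanced random Toeplitz and Hankel matrices," *Electron. Commun. Probab.*, vol. 15, 2010.

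[12] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, 2013.

[13] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[14] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[17] A. Giannopoulos, "On some vector balancing problems," *Studia Math.*, vol. 122, 1997.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, 1967.
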